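# Video Distribution Beyond Submodularity: The Poisson Gap as an Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A server selects video streams within $m$ budgets. Each client sorts the streams into kinds, and its utility is a nondecreasing function $f$ of the number of selected streams of each kind. The server wishes to maximize total utility. We consider every family of such functions that grow sublinearly and are concave in each single kind. Different kinds may interact arbitrarily, so utilities need not be submodular or subadditive. We show that approximability is governed by the *Poisson gap* $\Gamma$ of the family: the largest factor by which the expectation of $f$ can drop when a random vector of counts is replaced by independent Poisson variables with the same means. Every ratio below $\Gamma$ is NP-hard to achieve. For fixed $m$, a randomized algorithm achieves $\Gamma+\varepsilon$ given a demand oracle, which every finite family has. The hardness result holds without the concavity assumption.

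For fixed $m$, it follows that the threshold is exactly $t$ for video coded in $t\ge2$ layers of equal value, and $(1+o(1))\ln m_c/\ln\ln m_c$ for divisible streams and a fixed number $m_c$ of client capacities. It also follows that, unless P = NP, the ratio $e/(e-1)$ of Patt-Shamir and Rawitz for unit skew cannot be attained without resource augmentation.

**Keywords:** Approximation Algorithms, Correlation Gap, Hardness of Approximation, Label Cover, Video Distribution.

## 1 Introduction

A cable head-end can carry only some of the available video streams. Each stream that it carries is paid for once, out of $m$ budgets, and is then offered to all clients (or *users*). Patt-Shamir and Rawitz [22] studied clients who take a subset of the offered streams subject to $m_c$ capacity constraints. They called this problem Multi-Budget Multi-Client Distribution (MMD), and they approximated it within $O(mm_c\log(2\alpha m_c))$. Here the *local skew* $\alpha$ measures how much a client's utility per unit of load varies between streams. Their algorithm transforms the instance until the utilities are submodular, and it loses a factor at each step.

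The transformations are needed because clients are often not submodular. Two light streams may together displace a heavy one, although neither does so alone. An enhancement layer is worthless without its base layer. This raises a question that is broader than any one client model: given a description of the clients, what is the best ratio that the server can guarantee in polynomial time? For a wide class of clients, we answer it with a formula that involves a single client and no server.

### 1.1 Our Results

A client *type* with $r$ *kinds* is a nondecreasing, polynomially computable function $f:\mathbb N^r\to\mathbb Q_{\ge0}$ with $f(0)=0$ that is not identically zero. Every family $\mathcal F$ of types defines a problem.

**Distribution to Clients from $\mathcal F$ (DIST($\mathcal F$))**

Input:

- A set $\mathcal S$ of streams, with costs $c_i(S)\ge0$ and budgets $B_i$ for $1\le i\le m$.
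- A set $U$ of users. User $u$ has a type $f_u\in\mathcal F$ and a partial map from $\mathcal S$ to the kinds of $f_u$. Its utility from $T\subseteq\mathcal S$ is $w_u(T)=f_u(z)$, where $z_a$ is the number of streams in $T$ that $u$ maps to kind $a$. We assume that $w_u$ can be evaluated in time polynomial in the input length.

Output: a set $T\subseteq\mathcal S$ that maximizes $w(T)=\sum_u w_u(T)$ subject to $c_i(T)\le B_i$ for every $i$.

MMD is the case in which $f(z)$ is the optimum of an $m_c$-dimensional knapsack with $z_a$ items of kind $a$.

Write $|z|=\sum_a z_a$. A type is *sublinear* if $f(z)=o(|z|)$ as $|z|\to\infty$. In particular, a client of bounded utility is sublinear. A type is *axis-concave* if
$$f(z+2e_a)-f(z+e_a)\le f(z+e_a)-f(z)\qquad\text{for all } z \text{ and } a .$$
This condition concerns only repeated streams of one kind. For example, every nondecreasing function of the *set* of kinds offered is sublinear and axis-concave.

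For $x\in\mathbb R_{\ge0}^r$, let $\mathrm{Poi}(x)$ be a vector of independent Poisson variables with means $x_a$. The *Poisson gap* is
$$\Gamma(f)=\sup_X\frac{\mathbb E f(X)}{\mathbb E f(\mathrm{Poi}(\mathbb E X))},\qquad \Gamma(\mathcal F)=\sup_{f\in\mathcal F}\Gamma(f),$$
where $X$ ranges over finitely supported random vectors in $\mathbb N^r$ with $\mathbb Ef(X)>0$.

A *demand oracle* is an algorithm, polynomial for each fixed $\varepsilon>0$, that takes a user $u$ and prices $p\ge0$ and returns a set $C$ such that
$$w_u(C)-p(C)\ge(1-\varepsilon)w_u(C')-p(C')\qquad\text{for all }C'\subseteq\mathcal S .$$
Every finite family has one: try all count vectors, and buy the cheapest streams of each kind.

**Theorem 1.1.** *Let $\mathcal F$ be a family of sublinear axis-concave types, and let $\Gamma=\Gamma(\mathcal F)$.*

1. *For every constant $\rho<\Gamma$, it is NP-hard to $\rho$-approximate* DIST($\mathcal F$)*, even with one budget and unit costs.*
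2. *If $\Gamma<\infty$ and $\mathcal F$ has a demand oracle, then for all fixed $m$ and $\varepsilon>0$ there is a randomized polynomial-time $(\Gamma+\varepsilon)$-approximation algorithm for* DIST($\mathcal F$).

Ratios of randomized algorithms refer to expected utility. Each half of the theorem holds under weaker assumptions. The hardness result, which is our main contribution, needs no concavity.

**Theorem 1.2.** *For every sublinear type $f$ and every constant $\rho<\Gamma(f)$, it is NP-hard to $\rho$-approximate* DIST($\{f\}$)*, even with one budget and unit costs.*

For $y\in[0,1]^{\mathcal S}$, let $R(y)$ contain each stream $S$ independently with probability $y_S$. A nondecreasing set function $w_u$ has *correlation gap* at most $\Gamma$ if $\mathbb Ew_u(C)\le\Gamma\cdot\mathbb Ew_u(R(y))$ for every $y$ and every random set $C$ with $\Pr[S\in C]\le y_S$ for all $S$ [1].

**Theorem 1.3.** *Fix $\Gamma\ge1$ and $\varepsilon>0$. Suppose that all utilities have correlation gap at most $\Gamma$ and that a demand oracle is available. Then there is a randomized polynomial-time $(\Gamma+\varepsilon)$-approximation algorithm for every fixed $m$. The same holds for arbitrary $m$ if $c_i(S)\le B_i/(C\log 2m)$ for all $i$ and $S$, where $C$ depends only on $\Gamma$ and $\varepsilon$.*

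We evaluate or bound the Poisson gap in three models, which are defined in Section 5. In the first two, $m$ is fixed, and *threshold* is meant in the sense of Theorem 1.1.

- For video coded in $t\ge2$ layers of equal value, the threshold is exactly $t$.
- For divisible streams and a fixed number $m_c$ of client capacities, the threshold is $(1+o(1))\ln m_c/\ln\ln m_c$, where the $o(1)$ term vanishes as $m_c\to\infty$.
- MMD with $m=m_c=\alpha=1$ is NP-hard to approximate within $1.614$. In [22] the ratio $e/(e-1)<1.582$ is obtained for this case by letting each client exceed its capacity by one stream. Thus some augmentation is necessary for that ratio, unless P = NP.

Knapsack clients with indivisible streams are in general not axis-concave. Theorems 1.2 and 1.3 still give lower and upper bounds for them, but we do not prove that these bounds coincide.

### 1.2 Previous work

Feige [12] proved that the threshold of Maximum Coverage is $e/(e-1)$. Kulik, Shachnai and Tamir [19] attained this ratio, up to $\varepsilon$, for every nondecreasing submodular function and a fixed number of budgets.

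The results closest to ours treat clients with a single kind and a concave utility. Tight bounds were given for multi-coverage by Barman, Fawzi, Ghoshal and Gürpınar [5], under the Unique Games Conjecture, and for a class of voting rules by Dudycz, Manurangsi, Marcinkowski and Sornat [11]. Barman, Fawzi and Fermé [4] then showed that a Poisson ratio is the threshold for every sublinear concave function of one count. For a cardinality budget, this is the case $r=1$ of Theorem 1.1. All these objectives are submodular. Theorem 1.1 also resembles Raghavendra's theorem [23] that, under the Unique Games Conjecture, one relaxation is optimal for every constraint satisfaction problem. Our problems have unbounded arity and a global budget, and we need no such conjecture.

Rounding a concave relaxation at the price of the correlation gap is a familiar method [6, 7]. Husić, Koh, Loho and Végh [17] state it for sums of gross substitutes functions under a matroid constraint. The contention resolution scheme of Goemans and Pan [15] bounds by 2 the correlation gap of a client with one knapsack. What Theorem 1.3 adds is a way to meet hard budgets when utilities are not subadditive.

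Our reduction uses the partition systems of [12, 4], and it starts from Label Cover instances that are both *smooth* and *mixing*. Smoothness is due to Khot [18]. Holmerin and Khot [16] obtained the two properties together by an algebraic reduction of superpolynomial size. We give a reduction of polynomial size, with a polynomial alphabet. Its central ingredient is taken from Mao's construction of high-dimensional expanders [21]: minors form a large space of functions that are affine along an expanding set of directions. We also use the diagonal leading terms of minors [25], the sum-check idea [20], and the power substitution of [9]. See [2] for another algebraic proof system with little composition.

### 1.3 Solution overview and paper organization

The algorithm appears in Section 2. The proof of Theorem 1.2 has three steps.

1. We encode an NP witness by a polynomial in matrix variables that has low degree along all rank-one directions. This yields smooth and mixing Label Cover instances.
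2. We turn labels into streams, so that a satisfying labeling shows a random user any prescribed count vector $X$.
3. We show that if there is no good labeling, then every solution shows a random user a vector that is essentially dominated by $\mathrm{Poi}(\mathbb EX)$.

The difficulty lies in the last step. The server may buy near-duplicate streams, concentrate on one region of the instance, or buy many labels of a few vertices. For a concave function of one count, Jensen's inequality shows that none of this pays. With complementarities, each of the three can pay. Smoothness excludes the first strategy and mixing excludes the second. To exclude the third, we create users at many widely separated scales, since the budget cannot be concentrated at all scales at once.

Step 1 is carried out in Section 3, and Steps 2 and 3 in Section 4. Section 5 treats the three client models.

## 2 The Algorithm

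In this section we prove Theorem 1.3 and part 2 of Theorem 1.1. We first handle small streams, and then reduce the general case to that one.

### 2.1 Small Streams

**Preliminaries.** Fix $0<\varepsilon<1/4$, and put
$$h=\lceil2\varepsilon^{-2}\ln(8m\Gamma^2/\varepsilon)\rceil,\qquad \delta=2me^{-\varepsilon^2h/2}\le\frac{\varepsilon}{4\Gamma^2}.$$
Scale all budgets to 1, and assume that $c_i(S)\le1/h$ for all $i$ and $S$. Let $L(T)=\max_ic_i(T)$. The following linear program, in variables $\lambda_{u,C}\ge0$ and $y_S\in[0,1]$, has value at least OPT:
$$\max\sum_{u,C}\lambda_{u,C}\,w_u(C)\quad\text{s.t.}\quad\sum_C\lambda_{u,C}\le1\ \ \forall u,\quad\sum_{C\ni S}\lambda_{u,C}\le y_S\ \ \forall u,S,\quad\sum_Sc_i(S)y_S\le1\ \ \forall i .$$

**Algorithm 1 - Sample**

1. Find a feasible solution $(\lambda,y)$ of value at least $(1-2\varepsilon)\mathrm{OPT}$.
2. Draw $R=R((1-\varepsilon)y)$.
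3. If $L(R)\le1$, return $R$. Otherwise return $\emptyset$.

**Complexity Analysis.** Step 1 uses the ellipsoid method with approximate separation, as in [13]. The dual has constraints $a_u+p_u(C)\ge w_u(C)$, together with polynomially many homogeneous constraints. If the sets returned by the oracle violate nothing, then $a_u+p_u(C')\ge(1-\varepsilon)w_u(C')$ for all $C'$, and the dual point becomes feasible when divided by $1-\varepsilon$. Hence we can separate every dual point whose objective is less than $1-\varepsilon$ times the optimum. A binary search on the objective produces polynomially many sets, and the primal restricted to these sets has the required value.

**Performance Analysis.** We must bound the utility that is discarded in Step 3.

**Lemma 2.1.** *If $\sum_Sc_i(S)y_S\le1-\varepsilon$ for all $i$, then $R=R(y)$ satisfies $\mathbb E[(1+L(R))\mathbf 1_{L(R)>1}]\le\delta$.*

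*Proof.* Since $hc_i(S)\in[0,1]$ and $(1-\varepsilon)(e^\varepsilon-1)\le\varepsilon-\varepsilon^2/2$, we have
$$\mathbb Ee^{\varepsilon h(c_i(R)-1)}\le e^{h(1-\varepsilon)(e^\varepsilon-1)-\varepsilon h}\le e^{-\varepsilon^2h/2}.$$
If $L(R)=c_i(R)>1$, then $1+L(R)\le2e^{\varepsilon h(c_i(R)-1)}$, because $\varepsilon h\ge1$. Summing over $i$ proves the lemma. ∎

The next lemma takes the place of subadditivity.

**Lemma 2.2.** *Every $T\subseteq\mathcal S$ satisfies $w(T)\le4\Gamma(1+L(T))\cdot\mathrm{OPT}$.*

*Proof.* Let $T$ attain $K=\max_Tw(T)/(1+L(T))$, and let $p=1/(2+2L(T))$. Consider the random set that equals $T$ with probability $p$ and is empty otherwise. Its marginal vector $y$ costs at most $1/2$ in each measure. By the correlation gap and Lemma 2.1,
$$K/2=p\,w(T)\le\Gamma\cdot\mathbb Ew(R(y))\le\Gamma(\mathrm{OPT}+K\delta)\le\Gamma\cdot\mathrm{OPT}+K/4 .$$
Hence $K\le4\Gamma\cdot\mathrm{OPT}$. ∎

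For each user, apply the correlation gap to the random set that equals $C$ with probability $(1-\varepsilon)\lambda_{u,C}$ and is otherwise empty. This gives $\mathbb Ew(R)\ge(1-3\varepsilon)\mathrm{OPT}/\Gamma$. By the two lemmas, Step 3 discards at most $4\Gamma\delta\cdot\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}/\Gamma$ in expectation. So Algorithm **Sample** has ratio $\Gamma/(1-4\varepsilon)$. After rescaling $\varepsilon$, this proves the second statement of Theorem 1.3.

### 2.2 Reduction from Arbitrary Streams to Small Streams

Let $m$ be fixed, and let $T^*$ be an optimal solution. We try all sets of at most $h$ streams, so assume that $|T^*|>h$. For each $i$, guess a set $G_i$ of $h$ streams of $T^*$ with the largest $c_i$ costs, and let $a_i$ be the least of these costs. Delete every stream $S\notin G_i$ with $c_i(S)>a_i$. (In oracle calls, deleted streams get prohibitive prices.) Define
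$$c_i'(S)=\min\{c_i(S),a_i\},\qquad B_i'=B_i-\sum_{S\in G_i}(c_i(S)-a_i).$$

Every set $T$ of remaining streams satisfies $c_i(T)\le c_i'(T)+B_i-B_i'$, with equality if $T\supseteq G_i$. Hence solutions of the new instance are feasible in the old one. For the correct guess, $T^*$ remains feasible, and $B_i'\ge c_i'(G_i)=ha_i$. Thus all streams are small. If $B_i'=0$, then $a_i=0$ and the constraint can be dropped.

We run Algorithm **Sample** on each of the at most $|\mathcal S|^{mh}$ guesses that satisfy $B'_i\ge ha_i$ for all $i$, and return the best set found. This completes the proof of Theorem 1.3.

### 2.3 Axis-Concave Clients

**Lemma 2.3.** *A user of sublinear axis-concave type $f$ has correlation gap at most $\Gamma(f)$.*

*Proof.* Let $C$ have marginals at most $y$, and let $X$ be its count vector. Let $x_a$ be the sum of $y_S$ over the streams of kind $a$. Then $\mathbb EX\le x$, so $\mathbb Ew_u(C)\le\Gamma(f)\cdot\mathbb Ef(\mathrm{Poi}(x))$.

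Write $\mathrm{Poi}(x)$ as a sum of independent variables $\mathrm{Poi}(y_S)$, one per stream. A concave function $\varphi$ on $\mathbb N$ satisfies $\varphi(j)\le\varphi(0)+j(\varphi(1)-\varphi(0))$. Therefore replacing these variables, one at a time, by Bernoulli variables with the same means never decreases the expectation of $f$. Hence $\mathbb Ef(\mathrm{Poi}(x))\le\mathbb Ew_u(R(y))$. ∎

Part 2 of Theorem 1.1 follows from Lemma 2.3 and Theorem 1.3.

## 3 Smooth and Mixing Label Cover

In this section we construct the starting point of our reduction.

A *Label Cover* instance is an explicitly listed rational distribution on *edges* $(v,\omega,\pi)$. Here $v\in V$ is a left vertex with a nonempty label set $\Sigma_v$, $\omega\in\Omega$ is a right vertex, and $\pi$ maps $\Sigma_v$ to a set $\Sigma$ of *colors*. A labeling gives a label to each left vertex and a color to each right vertex. It satisfies an edge if $\pi$ maps the label of $v$ to the color of $\omega$. The *value* of the instance is the maximum, over labelings, of the probability that a random edge is satisfied.

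The instance is *$\eta$-good* if $v$ is uniform on $V$, $|V|\ge1/\eta$, and the following hold.

- *Smoothness:* $\Pr[\pi(\ell)=\pi(\ell')\mid v]\le\eta$ for all $v$ and all distinct $\ell,\ell'\in\Sigma_v$.
- *Mixing:* $\mathrm{Var}(\mathbb E[g(v)\mid\omega])\le\eta\,\mathrm{Var}(g(v))$ for all $g:V\to\mathbb R$.

**Theorem 3.1.** *For every fixed rational $\eta\in(0,1)$, it is NP-hard to distinguish $\eta$-good instances of value 1 from $\eta$-good instances of value at most $\eta$. The label and color sets have polynomial size.*

We use two published results.

**Fact 3.2** (Low-degree test [3]). *There is an absolute constant $C_0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge C_0d^3$, and let $g:\mathbb F^N\to\mathbb F$. For $p,h\in\mathbb F^N$, let $Q_{p,h}$ be a univariate polynomial of degree at most $d$. If $Q_{p,h}(t)\ne g(p+th)$ with probability $\delta$ over uniform $p,h,t$, then $g$ differs from some polynomial of total degree at most $d$ on at most a $C_0\delta$ fraction of the points.*

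By averaging, $Q_{p,h}$ may also depend on extra randomness that is independent of $t$. If $t$ is drawn from $\mathbb F\setminus\{0\}$, the bound holds with $\delta+1/|\mathbb F|$ in place of $\delta$.

**Fact 3.3** (Parallel repetition [10, Corollary 1.2]). *If a Label Cover instance, possibly with weighted and parallel edges, has value at most $1-\gamma$, then its $k$-fold product has value at most $(1-\gamma^2/16)^k$.*

**Preliminaries.** The notation below is local to this section. We reduce from Positive 1-in-3 SAT [24]. Let $n$ be the number of variables plus the number of clauses. Let $b$ be the least integer such that $b^{b^4}\ge n$ and $b\ge b_0$, where $b_0=b_0(\eta)$ is a large constant. Put $s=b^2$ and $M=s^2$. Let $\mathbb F$ be a field of prime order $q\in[b^{25},2b^{25}]$. Then $q^{O(M)}$ is polynomial in $n$.

We identify $\mathbb F^M$ with the $s\times s$ matrices, read row by row, and we let $H=\{0,\dots,b-1\}$. The formula is satisfiable if and only if the equations $A_i^2=A_i$ (one per variable) and $A_i+A_j+A_l=1$ (one per clause) have a solution over $\mathbb F$. Index both the variables and the equations by points of $H^M$, padding with zero coefficients. The system takes the form
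$$\sum_{a\in H^M}\sum_{i=0}^2\kappa_i(a,j)A(a)^i=0\qquad\text{for all }j\in H^M.\tag{1}$$

### 3.1 Low Degree Along Rank-One Directions

A function $F$ on a space of matrices has *rank-degree* at most $d$ if $c\mapsto F(Y+cD)$ is a polynomial of degree at most $d$ for every $Y$ and every $D$ of rank one. A tuple of $O(1)$ matrices is treated as one matrix, with the blocks placed side by side. We call $F$ *tame* if its rank-degree is $O(b^3)$, with an absolute implied constant. We use three properties.

- **Sums and products.** Linear combinations, of any length, do not increase the maximum rank-degree. The rank-degree of a product is at most the sum of those of its factors.
- **Total degree.** A tame function has degree $O(b^3)$ in each entry, and so it is a polynomial of total degree $O(b^7)<b^8$.
- **Substitution.** If $D=D_1+\dots+D_k$ with each $D_i$ of rank one, then $F(Y+\sum c_iD_i)$ has degree at most $d$ in each $c_i$. So $F(Y+cD)$ has degree at most $kd$. Hence tameness is preserved by composition with an affine map whose linear part takes rank-one matrices to matrices of rank $O(1)$.

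Such affine maps include taking linear combinations of blocks, overwriting one entry by a constant, and every shift
$$x\mapsto(a_1,\dots,a_l,x_1,\dots,x_{M-l})$$
with constant $a_i$. To check the last case, write $l=l_1s+l_0$ with $0\le l_0<s$. The linear part translates the first $s-l_0$ columns as one piece and the last $l_0$ columns as another, discarding rows that fall off the matrix. It therefore at most doubles the rank.

**Lemma 3.4.** *Every function $H^M\to\mathbb F$ has an extension to $\mathbb F^M$ of rank-degree at most $2b^3$, computable in time $q^{O(M)}$.*

*Proof.* A minor has rank-degree at most 1. Order monomials lexicographically with $x_1>\dots>x_M$. Then the leading monomial of a minor is the product of its diagonal entries.

Fix a matrix of exponents $e\in\{0,\dots,b-1\}^{s\times s}$. For each offset $|o|<s$ and each level $1\le l<b$, take the minor with row set $I=\{i:e_{i,i+o}\ge l\}$ and column set $I+o$. (An empty minor is 1.) The product $P_e$ of these minors has rank-degree at most $2sb$, and its leading monomial is $x^e$.

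Reduce $P_e$ modulo the polynomials $\prod_{a\in H}(x_i-a)$. Each step replaces a monomial by smaller ones, and $x^e$ is never replaced. The remainders therefore have distinct leading monomials, and they have degree less than $b$ in each variable. So the $b^M$ functions $P_e$ are linearly independent on $H^M$, and they form a basis there. The extension is found by solving a linear system. ∎

### 3.2 Reduction to a Single Identity

Let $E_a$ be the extension, given by Lemma 3.4, of the indicator function of $a\in H^M$. Define the tame functions
$$K_i(x,y)=\sum_{a,j\in H^M}\kappa_i(a,j)E_a(x)E_j(y).$$
For $a\in\mathbb F$, write $\sigma_ax=(a,x_1,\dots,x_{M-1})$. Consider the following identity for a function $F:\mathbb F^M\times\mathbb F^M\to\mathbb F$:
$$\sum_{i=0}^2K_i(x,y)F(0,x)^i=F(x+e_1,y)-F(x,y)-\frac{F(\sigma_bx,y)-F(\sigma_0x,y)}{b}.\tag{2}$$

**Lemma 3.5.** *If (1) is solvable, then some tame $F$ satisfies (2) for all $x,y$. If any function $F$ satisfies (2) for all $x,y$, then (1) is solvable.*

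*Proof.* Define the operator $(\mathcal AG)(x,y)=b^{-1}\sum_{a\in H}G(\sigma_ax,y)$. If $W(x,y)=F(x+e_1,y)-F(x,y)$, then by telescoping the right side of (2) equals $W-\mathcal AW$.

The map $(a,x)\mapsto\sigma_ax$ from $H\times H^M$ onto $H^M$ is $b$-to-one. So $W-\mathcal AW$ sums to zero over $x\in H^M$. Summing (2) over these $x$, with $y=j$, shows that $A(x)=F(0,x)$ solves (1). This proves the second claim.

For the first claim, let $A$ be a tame extension of a solution. Let $G(x,y)=\sum_iK_i(x,y)A(x)^i$, which is tame. We have
$$(\mathcal A^lG)(x,y)=b^{-l}\sum_{a\in H^l}G((a,x_1,\dots,x_{M-l}),y).$$
These functions are tame, with a bound that does not depend on $l$. Also $\mathcal A^MG=0$ by (1). Hence $W=\sum_{l<M}\mathcal A^lG$ is tame, and $W-\mathcal AW=G$.

It remains to write $W$ as a difference. Let $d=O(b^3)$ bound the degree of $W$ in $x_1$, and let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $0,\dots,d$. As $q$ is a prime larger than $d+1$, there are polynomials $N_j$ of degree at most $d+1$ with $N_j(0)=0$ and $N_j(\xi+1)-N_j(\xi)=L_j(\xi)$. Put
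$$F(x,y)=A(y)+\sum_{j=0}^dN_j(x_1)\,W((j,x_2,\dots,x_M),y).$$
Then $F$ is tame, $F(0,y)=A(y)$, and $F(x+e_1,y)-F(x,y)=W(x,y)$. So (2) holds. ∎

### 3.3 Testing the Identity

Identity (2) reads $F$ at five points:
$$p_1=(x,y),\quad p_2=(x+e_1,y),\quad p_3=(\sigma_bx,y),\quad p_4=(\sigma_0x,y),\quad p_5=(0,x).$$

A *seed* is a matrix $R\in\mathbb F^{s\times5s}$. Its first four blocks hold $x,y\in\mathbb F^M$ and $h\in\mathbb F^{2M}$. Sixteen fixed entries of its last block hold $z,z'\in\mathbb F^8$. Put $\xi_0=0$, $\xi_1=(1,\dots,1)$ and $\xi_2=z'$.

A *view* consists of fifteen univariate polynomials $Q_{i,o}$ of degree at most $8b$, for $1\le i\le5$ and $o\in\{0,1,2\}$. It is *valid* for $R$ if (2) holds at $(x,y)$ when each $F(p_i)$ is replaced by $Q_{i,0}(0)$. Every seed has a valid view, since we can solve for $Q_{1,0}(0)$.

A view is compared with two tables $g:\mathbb F^{2M}\to\mathbb F$ and $\hat g:\mathbb F^{2M}\times\mathbb F^{2M}\times\mathbb F^8\to\mathbb F$. Let $\gamma(t)=(t,t^b,\dots,t^{b^7})$, and let $\circ$ denote the coordinatewise product. A *random test* for $R$ draws uniform nonzero $t,\tau\in\mathbb F$ and checks one of the following twenty equations, chosen uniformly:
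$$Q_{i,o}(\tau)=\hat g\big(p_i,\ h/t,\ \gamma(t)\circ(\xi_o+\tau z)\big),\tag{3}$$
$$Q_{i,1}(0)=g(p_i+h).\tag{4}$$

**Lemma 3.6.** *If (1) is solvable, then there are tables, and a valid view for each seed, that pass all tests. Moreover, every coefficient of the view is a tame function of the seed.*

*Proof.* Take $F$ from Lemma 3.5, and expand $F(p+th)=\sum_{j<b^8}F_j(p,h)t^j$. Let $j_0,\dots,j_7$ be the digits of $j$ in base $b$. Define
$$g=F,\qquad\hat g(p,h,\xi)=\sum_{j<b^8}F_j(p,h)\prod_{l=0}^7\xi(l)^{j_l},\qquad Q_{i,o}(\tau)=\hat g(p_i,h,\xi_o+\tau z),$$
where $\xi(l)$ is coordinate $l$ of $\xi$.

We have $\hat g(p,h,\xi_0)=F(p)$ and $\hat g(p,h,\xi_1)=F(p+h)$. So the views are valid and (4) holds. Since $F_j(p,h/t)=t^{-j}F_j(p,h)$, we have $\hat g(p,h/t,\gamma(t)\circ\xi)=\hat g(p,h,\xi)$, which gives (3).

By interpolation, $F_j(p_i,h)$ is a fixed linear combination of the functions $F(p_i+th)$, $t\in\mathbb F$, and so it is tame in $R$. Each coefficient of $Q_{i,o}$ is a sum of such functions, multiplied by polynomials of total degree at most $8b$ in $(z,z')$. It is therefore tame as well. ∎

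**Lemma 3.7.** *There is an absolute constant $\delta_0>0$ such that, if (1) is unsolvable, then for all tables and all choices of a valid view for each seed, a random test for a uniform seed fails with probability at least $\delta_0$.*

*Proof.* Suppose that each of the twenty equations fails with probability at most $\delta$, where $\delta$ is a small absolute constant. We may assume that $1/q\le\delta$. We show that (1) is solvable, so that $\delta_0=\delta/20$ will do. Below, *usually* means with probability $1-O(\delta)$. We twice use the fact that distinct polynomials of degree at most $8b^8$ differ on at least half of the nonzero field elements.

Put $h'=h/t$, $\zeta=\gamma(t)\circ z$ and $\zeta'=\gamma(t)\circ z'$. Then $x,y,h',\zeta,\zeta',t,\tau$ are independent and uniform in their ranges, and the view does not depend on $\tau$. For $o=0,1,2$, equation (3) reads $\hat g(p_i,h',\cdot)$ at the points
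$$\tau\zeta,\qquad\gamma(t)+\tau\zeta,\qquad\zeta'+\tau\zeta,$$
respectively.

Let $P_{p,h'}$ be a polynomial of total degree at most $8b$ that is nearest to $\hat g(p,h',\cdot)$. Conditioned on $(p_i,h')$, the case $o=2$ is a low-degree test. By Fact 3.2, the expected relative distance between $P_{p_i,h'}$ and $\hat g(p_i,h',\cdot)$ is $O(\delta)$.

For $o=0,1$, the point that is read is uniform given $(p_i,h')$. So $Q_{i,o}(\tau)$ usually equals the value of $P_{p_i,h'}$ at that point. Both are polynomials in $\tau$ of degree at most $8b$, determined before $\tau$ is drawn, and hence they are usually identical. Evaluating at $\tau=0$, we find that usually
$$Q_{i,0}(0)=P_{p_i,h'}(\gamma(0))\qquad\text{and}\qquad Q_{i,1}(0)=P_{p_i,h'}(\gamma(t)).\tag{5}$$

By (4) and (5), usually $P_{p_i,h'}(\gamma(t))=g(p_i+th')$. The left side is a polynomial in $t$ of degree at most $8b^8$ that depends only on $(p_i,h')$. Since $p_1$ is uniform, Fact 3.2 gives a polynomial $F$ of total degree at most $8b^8$ within relative distance $O(\delta)$ of $g$.

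For every $i$ the point $p_i+th'$ is uniform, so usually $P_{p_i,h'}(\gamma(t))=F(p_i+th')$. As before, the two sides are then usually the same polynomial in $t$. Evaluating at $t=0$ and using (5), we get that usually $Q_{i,0}(0)=F(p_i)$ for all five $i$.

The views are valid, so $F$ satisfies (2) for at least half of the pairs $(x,y)$. Both sides of (2) have total degree $O(b^8)<q/2$. By the Schwartz–Zippel lemma, (2) holds everywhere. By Lemma 3.5, (1) is solvable. ∎

### 3.4 Proof of Theorem 3.1

We first build an instance with a small constant gap. A left vertex is a triple $v=(R,\alpha,\beta)$, where $R$ is a seed, $\alpha\in\mathbb F^s$ and $\beta\in\mathbb F^{5s}$. Let $d=O(b^3)$ bound the rank-degrees in Lemma 3.6. A label of $v$ is a map $\ell$ from $\mathbb F$ to views such that

- each coefficient of $\ell(c)$ is a polynomial of degree at most $d$ in $c$, and
- $\ell(0)$ is valid for $R$.

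There are at most $q^{15(8b+1)(d+1)}=q^{O(M)}$ labels. This count is the reason for using rank-one directions: along a general direction the degree could be too large.

The right vertices are the seeds, colored by views, and the positions of the two tables, colored by field elements. To draw an edge, choose $v$ uniformly and continue as follows.

- With probability $1-\eta/2$, draw a *line edge*. Choose $c\in\mathbb F$ uniformly, and put $\omega=R+c\alpha\beta^{\mathsf T}$ and $\pi(\ell)=\ell(c)$.
- With probability $\eta/2$, draw a *test edge*. Choose a random test for $R$. Let $\omega$ be the table position that it reads, and let $\pi(\ell)$ be its left side, computed from $\ell(0)$.

**Value.** If (1) is solvable, use the tables and views of Lemma 3.6, and let $\ell(c)$ be the view of $R+c\alpha\beta^{\mathsf T}$. This satisfies every edge. If (1) is unsolvable, apply Lemma 3.7 to the views $\ell(0)$ for each fixed $(\alpha,\beta)$. The value is then at most $1-\eta\delta_0/2$.

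**Smoothness.** Distinct labels agree on at most $d$ values of $c$. So they receive the same color with probability at most $d/q+\eta/2\le\eta$.

**Mixing.** Let $\psi:V\to\mathbb R$ have mean zero. The two sorts of edges have disjoint right vertices, and test edges contribute at most $(\eta/2)\|\psi\|^2$ to $\mathbb E[\mathbb E[\psi\mid\omega]^2]$.

On line edges, $\omega$ is a uniform seed, and $\varphi(\omega)=\mathbb E[\psi\mid\omega]$ has mean zero. Let $\bar\varphi(v)=\mathbb E_c\,\varphi(R+c\alpha\beta^{\mathsf T})$. Expand $\varphi$ in additive characters, which are indexed by matrices $\Xi$. Averaging over $c$ kills the character $\Xi$ unless $\alpha^{\mathsf T}\Xi\beta=0$. Therefore
$$\|\bar\varphi\|^2=\sum_{\Xi\ne0}|\hat\varphi(\Xi)|^2\Pr[\alpha^{\mathsf T}\Xi\beta=0]\le\frac2q\|\varphi\|^2 .$$
Since $\|\varphi\|^2=\mathbb E[\psi\bar\varphi]\le\|\psi\|\|\bar\varphi\|$, we get $\|\varphi\|^2\le(2/q)\|\psi\|^2$. The total is at most $\eta\|\psi\|^2$, so the instance is $\eta$-good.

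**Repetition.** By Fact 3.3, a product of constantly many copies has value 1 or at most $\eta$ in the two cases. The product is smooth, because two distinct tuples of labels differ in some coordinate. It is mixing, because its conditional expectation operator is a tensor power of an operator that fixes constants and maps mean-zero functions to mean-zero functions with norm at most $\sqrt\eta$. ∎

## 4 Tightness of the Poisson Gap

In this section we prove Theorem 1.2, which implies part 1 of Theorem 1.1. The main step is a statement about count vectors, in which the utility function plays no part. Given a distribution on users, let $Z(T)$ denote the count vector of the stream set $T$ for a random user.

**Theorem 4.1.** *Fix $\varepsilon>0$ and a finitely supported random vector $X\in\mathbb N^r$ with rational probabilities, and let $x=\mathbb EX$. Given a set of streams, an integer $B$ and an explicit distribution on users, it is NP-hard to distinguish between the following cases.*

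- *(Yes) For some $T$ with $|T|=B$, the vector $Z(T)$ is within total variation distance $\varepsilon$ of $X$.*
- *(No) For every $T$ with $|T|\le B$, we have $\mathbb E|Z(T)|\le|x|$, and there is a coupling in which $Z(T)\le\mathrm{Poi}(x)$ coordinatewise with probability at least $1-\varepsilon$.*

### 4.1 The Construction

Let $J\ge\max|X|$ be a large integer. Define the *scales* $k_j=J^{2j}$ for $1\le j\le J$, and let $\eta=1/(Jk_J^4)$. Take an $\eta$-good instance from Theorem 3.1. The streams are the pairs $(v,\ell)$ with $\ell\in\Sigma_v$, and $B=|V|$.

A *random word* of length $k$ is obtained by drawing $X$, and then arranging $X_a$ copies of each letter $a$ and $k-|X|$ blanks in uniformly random order. Each position holds the letter $a$ with probability $x_a/k$.

A user is drawn as follows.

1. Choose $j$ uniformly, and let $k=k_j$.
2. Draw $\omega$ from its marginal distribution. Then draw $k$ independent edges $(v_i,\omega,\pi_i)$, conditioned on $\omega$.
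3. Independently, assign a random word $\tau(\sigma)$ of length $k$ to each color $\sigma\in\Sigma$, so that the words are $2k$-wise independent.
4. If $v_1,\dots,v_k$ are distinct, the kind of stream $(v_i,\ell)$ is the $i$th letter of $\tau(\pi_i(\ell))$, where a blank means no kind. Other streams have no kind. If the $v_i$ are not distinct, no stream has a kind.

Step 3 needs only a sample space of polynomial size. A random word is a uniform element of a multiset of some constant size $K$. For each prime factor $p$ of $K$, with multiplicity, embed $\Sigma$ in a field of characteristic $p$ and size at most $p|\Sigma|$. Evaluate a random polynomial of degree less than $2k$, and project linearly onto $\mathbb F_p$. Together, the results select the word. Hence the whole distribution can be listed in polynomial time.

### 4.2 Analysis

**Lemma 4.2.** *If the Label Cover instance has value 1, then for some $T$ with $|T|=B$, the vector $Z(T)$ is within total variation distance $1/J$ of $X$.*

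*Proof.* Let $T$ consist of the labels in a satisfying labeling, and let $\sigma$ be the color of $\omega$. If the $v_i$ are distinct, then $Z(T)$ counts the letters of $\tau(\sigma)$. This count is distributed as $X$. Mixing, applied to the indicator of each vertex, gives
$$\Pr[v_1=v_2]=\sum_{v_0\in V}\mathbb E\big[\Pr[v=v_0\mid\omega]^2\big]\le\frac1{|V|}+\eta\le2\eta .$$
So the $v_i$ are distinct except with probability $k^2\eta\le1/J$. ∎

**Lemma 4.3.** *If the Label Cover instance has value at most $\eta$ and $|T|\le B$, then $\mathbb E|Z(T)|\le|x|$, and there is a coupling in which $Z(T)\le\mathrm{Poi}(x)$ except with probability $O((1+|x|)^2J^{-1/3})$.*

*Proof.* Let $T_v=\{\ell:(v,\ell)\in T\}$ and $t_v=|T_v|$. Then $\mathbb Et_v\le1$. Call $(i,\ell)$ a *pair* if $\ell\in T_{v_i}$. Its color is $\pi_i(\ell)$, and its letter is the $i$th letter of $\tau(\pi_i(\ell))$. Let $Z'$ count the letters of all pairs, whether or not the $v_i$ are distinct. Then $Z(T)\le Z'$ and $\mathbb E|Z'|=|x|\cdot\mathbb Et_v\le|x|$.

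At scale $k$, call a vertex $v$ and its pairs *light* if $t_v\le k/J$, *heavy* if $t_v>kJ$, and *medium* otherwise. Let $N$ be the number of light pairs. We bound the probabilities of four bad events.

*(a) Some $v_i$ is heavy.* By Markov's inequality, this has probability at most $k/(kJ)=1/J$.

*(b) Some medium pair has a nonblank letter.* At a fixed scale, the expected number of such pairs is $|x|\cdot\mathbb E[t_v\mathbf 1_{v\text{ medium}}]$. The intervals $(k_j/J,k_jJ]$ are disjoint, so a vertex is medium at no more than one scale. Averaging over $j$ bounds the probability by $|x|/J$.

*(c) $N>(1+J^{-1/3})k$.* Fix the scale, and let $g(v)=t_v\mathbf 1_{v\text{ light}}$. Then $\mathbb Eg\le1$, $\mathbb Eg^2\le k/J$, and $N=\sum_ig(v_i)$. The $v_i$ are independent given $\omega$, so mixing gives
$$\mathrm{Var}(N/k)=\frac{\mathbb E\,\mathrm{Var}(g\mid\omega)}{k}+\mathrm{Var}(\mathbb E[g\mid\omega])\le\Big(\frac1k+\eta\Big)\frac kJ\le\frac2J .$$
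By Chebyshev's inequality, the probability is at most $2J^{-1/3}$.

*(d) Two different light pairs have the same color.* Fix the scale. By smoothness, pairs with the same index $i$ contribute at most $k\cdot k^2\eta$.

For two given indices $i\ne i'$, let $\theta$ be the probability of such a coincidence between them. Consider the following random labeling. Each light vertex with $T_v\ne\emptyset$ takes a uniform label from $T_v$. Each $\omega$ independently draws an edge $(v',\omega,\pi')$. If $v'$ is light and $T_{v'}\ne\emptyset$, then $\omega$ takes the color $\pi'(\ell')$ for a fresh uniform $\ell'\in T_{v'}$. All other choices are arbitrary. This labeling satisfies a random edge with probability at least $\theta/k^2$, so $\theta\le k^2\eta$. Altogether, event (d) has probability at most $2k^4\eta\le2/J$.

Let $Z''$ count the letters of the light pairs. Outside (a) and (b) we have $Z'=Z''$, so it suffices to couple $Z''$ with $\mathrm{Poi}(x)$.

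Events (c) and (d) do not depend on $\tau$. Fix a scale and edges for which neither occurs. There are then $N\le2k$ light pairs, with distinct colors, so their letters are independent. Each letter equals $a$ with probability $x_a/k$. The count vector of one such letter is within total variation distance $(|x|/k)^2$ of $\mathrm{Poi}(x/k)$. Hence $Z''$ is within distance $2|x|^2/k$ of $\mathrm{Poi}(Nx/k)$.

This last vector is dominated by a sum of independent vectors $\mathrm{Poi}(x)$ and $\mathrm{Poi}(J^{-1/3}x)$. The second summand is zero except with probability $J^{-1/3}|x|$. If (c) or (d) occurs, we draw $\mathrm{Poi}(x)$ independently. Adding the error probabilities proves the lemma. ∎

Theorem 4.1 follows from the two lemmas by taking $J$ large.

*Proof of Theorem 1.2.* Choose $X$ with $\mathbb Ef(X)>\rho\cdot\mathbb Ef(\mathrm{Poi}(x))$, where $x=\mathbb EX$. By continuity we may take its probabilities to be rational. Let $f_{\max}$ be the maximum of $f$ on the support of $X$. Since $f$ is sublinear, for every $\delta>0$ there is a $C_\delta$ such that $f(z)\le C_\delta+\delta|z|$ for all $z$.

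Apply Theorem 4.1, and give all users type $f$ and all streams cost 1. Suppose that the distribution has $N_0$ users, with probabilities $p_u$. Replace user $u$ by $\lfloor N_1p_u\rfloor$ copies, where $N_1=\lceil N_0/\varepsilon\rceil$. In the Yes case,
$$\mathrm{OPT}/N_1\ge\mathbb Ef(X)-2\varepsilon f_{\max}.$$
In the No case,
$$\mathrm{OPT}/N_1\le\mathbb Ef(\mathrm{Poi}(x))+\varepsilon C_\delta+\delta|x| .$$
If we choose first $\delta$ and then $\varepsilon$ small enough, the ratio of these bounds exceeds $\rho$. ∎

## 5 Three Client Models

In this section we apply our theorems to specific clients. Each bound comes from a calculation about one client. Throughout, $m$ is fixed.

### 5.1 Layered Video

Suppose that a program is coded in $t$ layers, and that a client gains one unit for each layer that it receives together with all lower layers. Its type is
$$f(z)=\max\{i\in\{0,\dots,t\}:z_1,\dots,z_i\ge1\}.$$

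**Corollary 5.1.** *For every $t\ge2$, the threshold for clients with $t$ layers of equal value is exactly $t$.*

*Proof.* The type is bounded and axis-concave, so it suffices to show that $\Gamma(f)=t$. Let $X=(1,\dots,1)$ with probability $p$, and $X=0$ otherwise. The resulting ratio is $tp/(p+O(p^2))$, which tends to $t$ as $p\to0$.

Conversely, given any $X$, let $x_i=\Pr[f(X)\ge i]\le\mathbb EX_i$. Since $1\ge x_1\ge\dots\ge x_t$, we have
$$\mathbb Ef(X)=\sum_ix_i\le t\cdot\frac{x_1+x_2}2,\qquad\mathbb Ef(\mathrm{Poi}(\mathbb EX))\ge(1-e^{-x_1})(2-e^{-x_2}).$$
We claim that the last expression is at least $(x_1+x_2)/2$. By concavity in $x_2$, it suffices to check $x_2=0$ and $x_2=x_1$. The first case is $1-e^{-x_1}\ge x_1/2$, which holds on $[0,1]$. With $a=1-e^{-x_1}$, the second case is $a+a^2+\ln(1-a)\ge0$ on $[0,1-1/e]$. This function is zero at $0$, increases up to $1/2$, decreases afterwards, and is positive at $1-1/e$. ∎

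### 5.2 Divisible Streams

Suppose that a client may take any fraction of an offered stream, with proportional utility and load. Kind $a$ has utility $w_a$ and a nonzero load vector $k_a\in[0,1]^{m_c}$, and all capacities are 1. The type is
$$f(z)=\max\Big\{\sum_aw_a\xi_a\ :\ 0\le\xi\le z,\ \ \sum_a\xi_ak_a\le(1,\dots,1)\Big\}.$$
For $m_c=1$ and unit skew, this is the utility of the semi-feasible assignments in [22].

**Corollary 5.2.** *For each fixed $m_c$, the family of divisible-stream clients with $m_c$ capacities has a threshold $\Gamma_{m_c}$. As $m_c\to\infty$, we have $\Gamma_{m_c}=(1+o(1))\ln m_c/\ln\ln m_c$.*

*Proof.* The types are bounded and concave. To apply Theorem 1.1 we also need a demand oracle. For any set $C'$, some optimal packing takes at most $m_c$ streams fractionally. Rounding their fractions down to multiples of $\varepsilon/m_c$ loses at most $\varepsilon w_u(C')$, because each stream fits by itself. We enumerate these streams and fractions. We then fill the remaining capacity by the approximation scheme for knapsack in fixed dimension [14], using utility minus price as profit. The best set $C$ found satisfies $w_u(C)-p(C)\ge(1-2\varepsilon)w_u(C')-p(C')$.

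For the upper bound on the gap, let $\xi$ be an optimal packing for $x=\mathbb EX$. By concavity, $\mathbb Ef(X)\le w\cdot\xi$. Let $P=\mathrm{Poi}(\xi)$, which is dominated by $\mathrm{Poi}(x)$. By the Chernoff bound, some load of $P$ exceeds $\tau\ge 1$ with probability at most $m_c(e/\tau)^\tau$. This is $o(1)$ for a suitable $\tau=(1+o(1))\ln m_c/\ln\ln m_c$. If all loads of $P$ are at most $\tau+1$, then $f(P)\ge w\cdot P/(\tau+1)$. The identity $\mathbb E[P_a\,g(P)]=\xi_a\,\mathbb Eg(P+e_a)$ now gives
$$\mathbb Ef(P)\ge\frac1{\tau+1}\sum_aw_a\xi_a\Pr[\text{all loads of }P+e_a\text{ are at most }\tau+1]\ge\frac{(1-o(1))\,w\cdot\xi}{\tau+1}.$$

For the lower bound, let $\mu=\lceil\ln^2N\rceil$ and $s=N\mu$, where $N$ is the largest integer with $s^N\le m_c$. Then $N=(1+o(1))\ln m_c/\ln\ln m_c$. The kinds are the cells of an $N\times s$ array, each of utility 1. For every choice of one cell from each row, there is a capacity on which the chosen cells have load 1 and the others have load 0. The constraints say that $\sum_i\max_a\xi_{i,a}\le1$. So $f(z)$ is at most the largest row sum of $z$.

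Let $X$ be the indicator of a uniformly random row, so that $f(X)=s$. The row sums of $\mathrm{Poi}(\mathbb EX)$ are Poisson variables of mean $\mu$. For every $\theta>0$, their expected maximum is at most $(\ln N+\mu(e^\theta-1))/\theta$. With $\theta=(\ln N)^{-1/2}$ this is $(1+o(1))\mu$. Hence $\Gamma_{m_c}\ge(1-o(1))N$. ∎

### 5.3 Unit Skew Without Resource Augmentation

Finally, we return to the basic case of [22]. Streams are indivisible, each client has one capacity, and utility equals load. Here we need the full strength of Theorem 1.2.

**Corollary 5.3.** *MMD with $m=m_c=\alpha=1$ and unit server costs is NP-hard to approximate within any constant smaller than*
$$\Big(1-\frac{2}{3e}-\frac1{e^2}\Big)^{-1}=1.6144\ldots$$

*Proof.* Let the capacity be 1, and let $N$ be large. For $1\le i\le N$ there is a *small* kind of load $1/3+i/N^2$ and a *large* kind of load $2/3-i/N^2$. Let $f(z)$ be the largest total load that fits. Let $X$ consist of the small and the large stream with one uniformly random index. Then $f(X)=1$.

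No three streams fit together, and neither do two large ones. A small stream of index $i$ fits with a large stream of index $i'$ exactly when $i\le i'$.

The vector $\mathrm{Poi}(\mathbb EX)$ contains $\mathrm{Poi}(2)$ streams, and their indices are distinct with probability $1-O(1/N)$. List the streams by increasing index. As $N\to\infty$, each pattern of $j$ small and large streams has limiting probability $e^{-2}/j!$. There are $j+1$ patterns in which all large streams precede all small ones, and in these no small stream fits with a large one.

We add up the limiting values of $1-f$ over these patterns. For $j=0$ the loss is 1. For $j=1$ the two losses are $1/3$ and $2/3$. For $j\ge2$ every such pattern has loss $1/3$. The limiting expected loss is therefore at least
$$e^{-2}\Big(2+\frac13\sum_{j\ge2}\frac{j+1}{j!}\Big)=\frac1{e^2}+\frac2{3e}.$$
The type is bounded, so Theorem 1.2 applies. ∎

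## References

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1), 2012.

[2] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. Ideals, Gröbner bases, and PCPs. Preprint, 2025.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

[5] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. In *IPCO*, 2020. arXiv:1905.00640.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007. Journal version in [8].

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6), 2014.

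[8] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[9] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

[11] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. In *IJCAI*, 2020.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[13] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3), 2011.

[14] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, 15(1), 1984.

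[15] M. X. Goemans and Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.

[16] J. Holmerin and S. Khot. A new PCP outer verifier with applications to homogeneous linear equations and max-bisection. In *STOC*, 2004.

[17] E. Husić, Z. K. Koh, G. Loho, and L. A. Végh. On the correlation gap of matroids. In *IPCO*, 2023. arXiv:2209.09896.

[18] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.

[19] A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 38(4), 2013.

[20] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

[21] S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.

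[22] B. Patt-Shamir and D. Rawitz. Video distribution under multiple constraints. *Theoretical Computer Science*, 412(29), 2011. Extended abstract in *ICDCS*, 2008.

[23] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[24] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[25] B. Sturmfels. Gröbner bases and Stanley decompositions of determinantal rings. *Mathematische Zeitschrift*, 205, 1990.
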